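# The Exact Order of the Constant in the Bias Bound for Averaged Singular Integral Estimators

Claude

*Autonomous unpublished manuscript*

The $L_p$ bias of an averaged singular integral estimator of order $r$, built from a nonnegative window with finite $r$th moment, is known to be at most $2^r$ times a smoothness modulus of the density. We determine the best constant in this bound up to absolute factors, for every $1\le p\le\infty$ and every dimension. Its order is $\sqrt r/\log\log r$ in $L_1$ and $r^{1/4}/\sqrt{\log\log r}$ in $L_2$. The proof also gives the exact order of the best constant in the classical inequality $\omega_r(f,\lambda\delta)\le(1+\lambda)^r\omega_r(f,\delta)$, uniformly in $\lambda>1$. The extremal densities are built from Ramanujan sums.

AMS subject classifications: 62G07, 41A17, 41A44.

Key words and phrases: bias bounds; singular integral estimators; smoothness modulus; best constants; Ramanujan sums.

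## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be a random sample from a density $f\in L_p(\mathbb R^d)$, $1\le p\le\infty$. Let $K$ be a *window*, that is, an integrable function with $\int K=1$; the smoothing parameter is absorbed in $K$. Delgado and Vidal-Sanz (2002) introduced the *averaged singular integral* (ASI) estimator of order $r$,

$$\hat f_n^r(x)=\frac1n\sum_{i=1}^n\sum_{k=1}^r(-1)^{k-1}\binom rk k^{-d}K\Big(\frac{X_i-x}{k}\Big).$$

Its bias is

$$B_K^rf(x)=(-1)^{r-1}\int K(z)\,\Delta_z^rf(x)\,dz,\qquad \Delta_z^rf(x)=\sum_{k=0}^r(-1)^{r-k}\binom rkf(x+kz).$$

Write $\omega_r(f,\delta)_p=\sup_{|z|\le\delta}\|\Delta_z^rf\|_p$ and $\zeta_s=\int|K(z)||z|^s\,dz$, where $|z|$ is the Euclidean norm. We assume throughout that $\zeta_r<\infty$. For a single window and $p<\infty$, Theorem 1 of that paper states that

$$\|B_K^rf\|_p\le2^{r-1}(1+\zeta_0)\,\omega_r(f,\zeta_r^{1/r})_p.\tag{1}$$

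The exponential factor comes from the dilation inequality $\omega_r(f,\lambda\delta)_p\le(1+\lambda)^r\omega_r(f,\delta)_p$.

In this paper we determine how far both inequalities can be improved. For $\kappa\ge1$, let $\mathcal A_{r,p}(\kappa)$ be the least constant that can replace $2^{r-1}(1+\zeta_0)$ in (1) for all densities $f\in L_p$ and all windows with $\zeta_0\le\kappa$. Nonnegative windows correspond to $\kappa=1$. Let $\mathcal D_{r,p}(\lambda)$ be the least constant that can replace $(1+\lambda)^r$ for all $f\in L_p$ and $\delta>0$. We prove that

$$\mathcal A_{r,p}(\kappa)\asymp\kappa+\Lambda_p(r),\qquad \mathcal D_{r,p}(\lambda)\asymp\lambda^r+\Lambda_p(r)\quad(\lambda>1),\tag{2}$$

where, with $\mathcal L=\log\log(r+15)$,

$$\Lambda_p(r)=\begin{cases}\big(\sqrt r/\mathcal L\big)^{1/p},&1\le p\le2,\\[2pt] r^{(1-1/p)/2}\,\mathcal L^{-1}\,Y^{1/2},\quad Y=\min\{\mathcal L,(1-2/p)^{-1}\},&2\le p\le\infty.\end{cases}$$

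At $p=2$ we read $Y=\mathcal L$, so the two formulas agree. The constants implied in (2) do not depend on $r,p,d,\kappa$ or $\lambda$.

Thus the price of raising the order is polynomial, but it cannot be removed. Since $\mathcal D_{r,p}(1)=1$, (2) also shows that an arbitrarily small relative increase of the step can multiply a smoothness modulus by a factor of order $\Lambda_p(r)$.

The iterated logarithm has an arithmetic source. For large $r$, a difference with step $1/2$ responds mainly to frequencies near odd integers. If $b$ is odd and of size $\sqrt r$, a shorter step $a/(2b)$ controls about one residue class of these integers modulo $2b$. Only the $\phi(b)$ reduced classes need individual steps, and Euler's function $\phi(b)$ can be as small as a multiple of $b/\log\log b$.

There are several related results. The dilation inequality, and its variant with $\lceil\lambda\rceil^r$, are standard; see DeVore and Lorentz (1993, Chap. 2) and Kolomoitsev and Tikhonov (2020). Konyagin (2010) and Bezkryla *et al.* (2015) found further relations between the values of a uniform modulus of order two and three, respectively. For even $r$, Maksymenkova and Mikhailova (2022) compare the modulus of a periodic function at $\pi$ with its mean over $[0,\pi]$, with a sharp constant of order $\sqrt r$.

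The closest work concerns Jackson–Stechkin constants. The results of Foucart *et al.* (2009) bound any $r$th difference of the high frequency part of a periodic function by $O(\sqrt r)$ times its modulus. Those of Chernykh (1967) give $O(r^{1/4})$ in $L_2$. The orders in (2) are smaller than these, and we know of no earlier determination of them. We use the averaging idea of those two papers in Lemma 2. Comparing moduli by dividing Fourier transforms is the method of Boman and Shapiro (1971). Lemma 3 is an elementary finite analogue of the restriction theorem for the primes of Bourgain (1989) and Green (2005).

Section 2 proves the upper bounds in (2), and Section 3 proves the lower bounds. Section 4 contains examples, including a bound for unimodal windows that does not grow with $r$.

## 2. UPPER BOUNDS

Henceforth $C$ and $c$ are positive absolute constants, whose values may change. We write $e(x)=e^{2\pi ix}$, $1/p+1/p'=1$ and $\mathbf e=(1,0,\dots,0)$. We fix a smooth even function $0\le\psi\le1$, supported in $[-1,1]$ and equal to one on $[-1/3,1/3]$. Notice that

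$$r^{1/4}/\mathcal L\le\Lambda_p(r)\le\sqrt r.$$

From now on $n$ denotes a positive integer and $\ell$ a prime. The group $\mathbb Z_n$ carries counting measure, and $\mathbb Z_n^*$ is its set of units. The Euler, Möbius and divisor functions are $\phi$, $\mu$ and $\tau$. We use the classical estimates

$$\prod_{\ell\le y}\ell\le4^y,\qquad \frac n{\phi(n)}\le C\log\log(n+15),\qquad \tau(n)\sqrt n\le C\phi(n),\tag{3}$$

$$\prod_{\ell\le y}\big(1+(\ell-1)^{-1-\sigma}\big)\asymp\min\{\log y,\,1+1/\sigma\}\qquad(y\ge2,\ \sigma\ge0).\tag{4}$$

See Hardy and Wright (1979) for (3) and for the estimates of Mertens. To obtain (4), note that the logarithm of the product is $\sum_{\ell\le y}\ell^{-1-\sigma}+O(1)$. By Mertens' estimates, this is $\sum_{\ell\le\min(y,e^{1/\sigma})}\ell^{-1}+O(1)$.

If $m(t)=\int e(tu)\,d\nu(u)$ for a finite complex measure $\nu$ on $\mathbb R$, let $\|m\|_*$ be the total variation of $\nu$, and put

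$$T[m]f(x)=\int f(x+u\mathbf e)\,d\nu(u).$$

Then $T[m_1m_2]=T[m_1]T[m_2]$ and $\|T[m]f\|_p\le\|m\|_*\|f\|_p$. The function $S_h(t)=\sin^r(\pi ht/2)$ satisfies

$$\|S_h\|_*\le1,\qquad\|\Delta^r_{h\mathbf e/2}f\|_p=2^r\|T[S_h]f\|_p.$$

The first lemma is the Carlson–Beurling inequality.

**LEMMA 1.** *Let $m$ be continuously differentiable, with $m,m'\in L_2(\mathbb R)$, and let $\eta>0$. Then*

$$\|m\|_*\le C(\eta^{-1/2}\|m\|_2+\eta^{1/2}\|m'\|_2).$$

*The same holds if $m$ has period $A\ge\eta$ and the norms are taken over one period. In particular, if $\rho$ is smooth and supported in $[-\eta,\eta]$, and $A\ge2\eta$, then for every $v$,*

$$\Big\|\sum_{k\in\mathbb Z}\rho(\cdot-v-kA)\Big\|_*\le C(\|\rho\|_\infty+\eta\|\rho'\|_\infty).\tag{5}$$

*Proof.* Apply the Cauchy–Schwarz inequality to $\hat m(u)$ with the weight $1+\eta^2u^2$, and then Plancherel's theorem. In the periodic case do the same with the Fourier coefficients, using $\sum_k(1+\eta^2k^2/A^2)^{-1}\le CA/\eta$. ∎

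Fix a smooth function $\chi$, supported in $[-3/2,3/2]$ and equal to one on $[-5/4,5/4]$. The next lemma treats the low frequencies and gives a rough bound for the others.

**LEMMA 2.** *Let $f\in L_p$, $9/10\le\theta<1$ and $M=\sup_{|h|\le\theta}\|T[S_h]f\|_p$. Then*

$$\|T[\chi S_1]f\|_p\le C\theta^{-r}M,\qquad\|T[1-\chi]f\|_p\le CrM.$$

*Proof.* By the product formula for the sine, for $|t|<2$,

$$m(t):=\theta^r\frac{S_1(t)}{S_\theta(t)}=\exp\Big(-r\sum_{k\ge1}a_k(1-\theta^{2k})t^{2k}\Big),\qquad a_k=\frac1k\sum_{j\ge1}(2j)^{-2k}.$$

Put $y=r(1-\theta^2)$. Since $1-\theta^{2k}\le k(1-\theta^2)$, on $|t|\le3/2$ we have $m\le e^{-cyt^2}$ and $|m'|\le Cy|t|e^{-cyt^2}$. Lemma 1 with $\eta=(1+y)^{-1/2}$ gives $\|\chi m\|_*\le C$. The first bound follows, because $\chi S_1=\theta^{-r}\chi mS_\theta$.

For the second, let

$$W(t)=\int_0^\theta S_h(t)^2\,dh=\frac1t\int_0^{\theta t}\sin^{2r}(\pi u/2)\,du,$$

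so that $\|T[W]f\|_p\le M$. Between consecutive integers, the last integrand has integral $\gamma=4^{-r}\binom{2r}r\ge1/(2\sqrt r)$. For $|t|\ge5/4$ we have $\theta|t|>1$, and hence

$$W(t)\ge\theta\gamma/2,\qquad|W(t)-\theta\gamma|\le\gamma/|t|,\qquad|W'(t)|\le1/|t|.$$

On this set, $U=1/W-1/(\theta\gamma)$ satisfies $|U|+|U'|\le Cr/|t|$. Lemma 1 gives $\|(1-\chi)U\|_*\le Cr$. Therefore $\|(1-\chi)/W\|_*\le Cr$, which proves the second bound. ∎

**LEMMA 3.** *For $2\le p<\infty$ and complex numbers $z_v$, $v\in\mathbb Z_n^*$,*

$$\Big(\sum_{j\in\mathbb Z_n}\Big|\sum_vz_ve(jv/n)\Big|^p\Big)^{1/p}\le\prod_{\ell\mid n}\big(1+(\ell-1)^{-p/2}\big)^{1/p}\cdot\phi(n)^{1/2}\Big(\sum_v|z_v|^2\Big)^{1/2}.$$

*Proof.* First let $n$ be a power of $\ell$, and let $\sum|z_v|^2=1$. The numbers $y_j=|\sum_vz_ve(jv/n)|^2/\phi(n)$ lie in $[0,1]$. By Parseval's identity, their sum is $1+1/(\ell-1)$. Convexity gives $\sum_jy_j^{p/2}\le1+(\ell-1)^{-p/2}$.

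For general $n$, the Chinese remainder theorem identifies the operator with the tensor product of the operators for prime powers, up to a permutation of indices. Since $p\ge2$, Minkowski's inequality shows that $L_2\to L_p$ norms are submultiplicative under tensor products. ∎

We now prove the main result of this section.

**THEOREM 1.** *For all $r,d\ge1$, $1\le p\le\infty$, $f\in L_p(\mathbb R^d)$, $\delta>0$ and $\lambda>1$,*

$$\omega_r(f,\lambda\delta)_p\le C\big(\lambda^r+\Lambda_p(r)\big)\,\omega_r(f,\delta)_p.$$

*Proof. Step 1: reductions.* It suffices to consider $\lambda\le10/9$. Indeed, for $\sqrt{10/9}\le\lambda\le10/9$ the asserted factor is at most $C\lambda^r$. Every larger $\lambda$ is a product of a number $2^j$, $j\ge0$, and at most 16 numbers from this interval, and $\omega_r(f,2^j\delta)_p\le2^{jr}\omega_r(f,\delta)_p$.

Put $\theta=1/\lambda$ and fix a step $z$ with $0<|z|\le\lambda\delta$. The steps $hz$, $|h|\le\theta$, have length at most $\delta$. After a rotation and a change of scale we may take $z=\mathbf e/2$. With $M$ as in Lemma 2, we must therefore show that

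$$\|T[S_1]f\|_p\le C(\theta^{-r}+\Lambda_p(r))M.$$

Lemma 2 gives the bound $C(\theta^{-r}+r)M$. This suffices if $r$ is below any fixed absolute constant. It also suffices if $1-\theta>r^{-7/8}$, since then $\theta^{-r}\ge\exp(r^{1/8})$.

We assume from now on that $r$ is large and $1-\theta\le r^{-7/8}$. The function $g=T[1-\chi]f$ satisfies

$$\|g\|_p\le CrM,\qquad\|T[S_h]g\|_p\le CM\quad(|h|\le\theta).\tag{6}$$

It remains to prove that $\|T[S_1]g\|_p\le C\Lambda_p(r)M$.

*Step 2: a partition of the frequencies.* Let $P$ be the product of the odd primes up to $(\log r)/12$. Then $3\mid P$, and $P\le r^{1/8}$ by (3). Choose $b=3^kP$ with $\sqrt r\le b<3\sqrt r$. By (4),

$$\phi(b)/b=\phi(P)/P\le C/\mathcal L.\tag{7}$$

Let $I$ be the largest integer with $3^I\le r^{1/4}$. For $0\le i\le I$ put $b_i=3^ib$ and $\eta_i=3^i/\sqrt r$. Since $b_i\le3r^{3/4}$, we have $1-2/b_i\le\theta$. Define

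$$\psi_0(s)=\psi(s/\eta_0),\qquad\psi_i(s)=\psi(s/\eta_i)-\psi(s/\eta_{i-1})\quad(i\ge1).$$

For $i\ge1$, the support of $\psi_i$ lies in $\eta_i/9\le|s|\le\eta_i$. For odd $n$ and $v$, let

$$m_{i,n,v}(t)=S_1(t)\sum_{q\equiv v\ (\mathrm{mod}\ 2n)}\psi_i(t-q).$$

Möbius inversion of the condition $\gcd(q,P)=1$ gives

$$S_1=R+\sum_{i=0}^I\Big(\sum_{v\in\mathbb Z_{2b_i}^*}m_{i,b_i,v}-\sum_{k\mid P,\ k>1}\mu(k)\,m_{i,k,k}\Big),\tag{8}$$

where

$$R(t)=S_1(t)\Big(1-\sum_{q\text{ odd}}\psi\big((t-q)/\eta_I\big)\Big).$$

The function $R$ has period 4 and vanishes within $r^{-1/4}/9$ of the odd integers. Hence $|R|+|R'|\le Cre^{-c\sqrt r}$. Lemma 1 and (6) give $\|T[R]g\|_p\le CM$.

*Step 3: one step controls one class.* Let $a,n,v$ be odd, and suppose that $h=a/n$ satisfies

$$|h|\le\theta,\qquad hv\equiv1+\varepsilon\pmod 2,\qquad0\le\varepsilon\le2/b_i.$$

We claim that

$$\|T[m_{i,n,v}]g\|_p\le C\exp\big(-c\,9^i(1-|h|)\big)M.\tag{9}$$

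Let $V(s)=-\log\cos(\pi s/2)$. For $q=v+2nk$ and $|s|\le\eta_i$,

$$\frac{S_1(q+s)}{S_h(q+s)}=\pm e^{-E(s)},\qquad E(s)=r\,[V(s)-V(hs+\varepsilon)].$$

The sign does not depend on $k$, because $a$ and $n$ are both odd.

All the arguments of $V$ lie in $[-1/2,1/2]$. There $V$ is even and convex, $V(0)=0$, $V(s)\ge s^2$ and $|V''|\le C$. In particular, $V(s)-V(hs)\ge(1-|h|)s^2$. Also $r\varepsilon(\eta_i+\varepsilon)\le C$. Consequently, on the support of $\psi_i$,

$$E(s)\ge c\,9^i(1-|h|)-C,\qquad\eta_i|E'(s)|\le C\big(9^i(1-|h|)+1\big).$$

Apply (5) to $\rho=\psi_ie^{-E}$, with period $2n$. It shows that $m_{i,n,v}=\tilde mS_h$, where $\|\tilde m\|_*\le C\exp(-c9^i(1-|h|))$. Now (9) follows from (6).

For $m_{i,k,k}$ take $h=1/k\le1/3$ and $\varepsilon=0$. By (9), the terms of (8) containing $\mu(k)$ contribute at most $CPM\le C\Lambda_p(r)M$ in total.

*Step 4: the reduced classes.* Fix $i$, and write $N=2b_i$ and $g_v=T[m_{i,b_i,v}]g$ for $v\in\mathbb Z_N^*$. Since $b_i+2$ is a unit modulo $N$, the congruence

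$$av\equiv b_i+2\pmod N,\qquad|a|<b_i,$$

assigns distinct units $a$ to distinct classes $v$. We have $|a|=b_i-2j$ for some $j\ge1$ coprime to $P$, and each $j$ occurs at most twice. Applying (9) with $h=a/b_i$ and $\varepsilon=2/b_i$, we get

$$\|g_v\|_p\le C\exp(-c\,3^ij/b)M.$$

Each block of $P$ consecutive integers contains $\phi(P)$ integers coprime to $P$, and $3^iP\le b$. Summing a geometric series gives

$$\Sigma_s:=\Big(\sum_v\|g_v\|_p^s\Big)^{1/s}\le C\big(3^{-i}\phi(b)\big)^{1/s}M,\qquad1\le s\le2.\tag{10}$$

*Step 5: adding the classes.* For integers $|j|\le N/2$, put

$$u_j(t)=\sum_{q\text{ odd}}e(jq/N)\,\psi(t-q).$$

The function $e(-jt/N)u_j(t)$ is a 2-periodization of $\psi(s)e(-js/N)$, so $\|u_j\|_*\le C$ by (5). Moreover, $T[u_j]g_v=e(jv/N)g_v$.

Let $Z(j,x)=\sum_ve(jv/N)g_v(x)$. Then $\sum_vg_v=T[u_{-j}]Z(j,\cdot)$ for every $j$. Averaging over $j$ gives

$$\Big\|\sum_vg_v\Big\|_p\le CN^{-1/p}\|Z\|_{L_p(\mathbb Z_N\times\mathbb R^d)}.\tag{11}$$

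We estimate the norm in $j$ first, with $x$ fixed, and recall that $\phi(N)=3^i\phi(b)$.

If $p\le2$, Parseval's identity gives

$$N^{-1/p}\|Z(\cdot,x)\|_p\le\Big(\sum_v|g_v(x)|^2\Big)^{1/2}\le\Big(\sum_v|g_v(x)|^p\Big)^{1/p}.$$

So (11) is at most $C\Sigma_p$.

If $2\le p\le4$, the product $\prod_{\ell\mid N}(1+(\ell-1)^{-p/2})$ is at most $CY$ by (4). By Lemma 3, Minkowski's inequality and (10), (11) is at most

$$CY^{1/2}N^{-1/p}\phi(N)^{1/2}\Sigma_2\le CY^{1/2}3^{-i/p}b^{-1/p}\phi(b)M.$$

If $4\le p\le\infty$, use $\|Z(\cdot,x)\|_p\le\|Z(\cdot,x)\|_4^{4/p}(\sum_v|g_v(x)|)^{1-4/p}$. With exponent 4, the product in Lemma 3 is bounded. By the inequalities of Hölder and Minkowski, (11) is at most

$$CN^{-1/p}\big(\phi(N)^{1/2}\Sigma_2\big)^{4/p}\Sigma_1^{1-4/p}\le C3^{-i(1-3/p)}b^{-1/p}\phi(b)M.$$

In all three cases, (7) and (10) yield $\|\sum_vg_v\|_p\le C3^{-i/4}\Lambda_p(r)M$. Summing over $i$ in (8) completes the proof. ∎

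The bias bound depends on the window through its tail mass

$$\beta_r=\int_{|z|>\zeta_r^{1/r}}|K(z)|\,dz,$$

which is at most one by Markov's inequality.

**COROLLARY 1.** *For every window with $\zeta_r<\infty$ and every $f\in L_p(\mathbb R^d)$, $1\le p\le\infty$,*

$$\|B_K^rf\|_p\le\big[\zeta_0+C\big(1+\beta_r\Lambda_p(r)\big)\big]\,\omega_r(f,\zeta_r^{1/r})_p.$$

*Proof.* By Minkowski's inequality, $\|B_K^rf\|_p\le\int|K(z)|\,\omega_r(f,|z|)_p\,dz$. Put $\delta=\zeta_r^{1/r}$. Use monotonicity of the modulus where $|z|\le\delta$, and Theorem 1 with $\lambda=|z|/\delta$ elsewhere. ∎

## 3. LOWER BOUNDS

We construct a periodic function whose $r$th difference is as large as possible at the step $1/2$, and smaller by a factor of order $\Lambda_p(r)$ at every step up to $\theta/2$. The construction rests on the fact that reduced fractions with a denominator other than 2 cannot concentrate near $1/2$.

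**LEMMA 4.** *For $n\ne2$ and $u\in\mathbb R$, the quantity*

$$J(n,u)=\sum_{a\in\mathbb Z_n^*}\int_{\mathbb R}|\sin\pi(a/n+u\xi)|^r\,\frac{d\xi}{1+\xi^2}$$

*satisfies $J(n,u)\le Cn/\sqrt r$ and $J(n,u)\le C\phi(n)\mathcal L/\sqrt r$.*

*Proof.* We have $|\sin\pi x|^r\le\sum_{k\in\mathbb Z}\exp(-r(x-\frac12-k)^2)$. Let

$$H(x)=\int e^{-r(x+u\xi)^2}(1+\xi^2)^{-1}\,d\xi.$$

This function has integral $\pi^{3/2}/\sqrt r$. It is even and nonincreasing on $[0,\infty)$, since convolution preserves symmetric unimodality. As $n\ne2$, the numbers $a/n-\frac12-k$ are distinct *nonzero* multiples of $1/(2n)$. Hence

$$J(n,u)\le\sum_{j\ne0}H(j/2n)\le2n\int H.$$

This proves the first bound and, by (3), the second bound for $n\le r$.

Every translate of $|\sin\pi x|^r$ has variation 2 over a period and mean $\gamma\le C/\sqrt r$. Its sum over $k$ equally spaced points of the circle is therefore $k\gamma+O(1)$. By Möbius inversion, its sum over the reduced fractions with denominator $n$ is $\phi(n)\gamma+O(\tau(n))$. For $n>r$ this is at most $C\phi(n)/\sqrt r$, by (3). ∎

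**PROPOSITION 1.** *Let $r\ge100$ and $0<\theta<1$. There is a smooth real function $F\not\equiv0$, with $F(x+\frac12)=-F(x)$, such that for all $2\le p\le\infty$ and $|h|\le\theta/2$,*

$$\|\Delta_h^rF\|_{L_p[0,1]}\le C\,2^r\Lambda_p(r)^{-1}\|F\|_{L_p[0,1]}.$$

*Proof.* Let $N=(r!)^2$, and consider the normalized Ramanujan sum

$$w(j)=\frac1{\phi(N)}\sum_{v\in\mathbb Z_N^*}e(jv/N)=\frac{\mu(o(j))}{\phi(o(j))},\tag{12}$$

where $o(j)$ is the additive order of $j$ in $\mathbb Z_N$; see Hardy and Wright (1979, Theorem 272). All units are odd, so $w(j+N/2)=-w(j)$. If $w(j)\ne0$, then $o(j)$ is squarefree, and so $j/N\in(r!)^{-1}\mathbb Z$. Counting the elements of each order gives

$$\|w\|_p^p=\prod_{\ell\le r}\big(1+(\ell-1)^{1-p}\big).\tag{13}$$

In particular, $\|w\|_p\ge1$ and $\|w\|_2^2\asymp\log r$.

Choose $0<\varepsilon<\min\{1/((4r+2)N),\,(1-\theta)/4\}$, and define

$$F(x)=\sum_{j\in\mathbb Z}w(j)\,\psi\Big(\frac{x-j/N}\varepsilon\Big).$$

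Since $F$ does not depend on $p$, we may assume $p<\infty$ and then let $p\to\infty$. We shall use

$$\Big(\sum_k\binom rk^p\Big)^{1/p}\le2^rr^{-1/(2p')}\le2^r\Lambda_p(r)^{-1},\tag{14}$$

which follows from $\binom rk\le2^r/\sqrt r$.

Suppose first that none of $h,2h,\dots,rh$ is within $2\varepsilon$ of $(r!)^{-1}\mathbb Z$. Then the translates $F(\cdot+kh)$, $0\le k\le r$, have disjoint supports, and (14) gives the result.

Otherwise $h=j_0/N+u\varepsilon$ for an integer $j_0$ and some $|u|\le2$. Since $|j_0/N|<1/2$, the order $n=o(j_0)$ is not 2. By the choice of $\varepsilon$, for $|y|\le1/(2N\varepsilon)$,

$$\Delta_h^rF(j/N+\varepsilon y)=G(j,y):=\sum_{k=0}^r(-1)^{r-k}\binom rk\,w(j+kj_0)\,\psi(y+ku).$$

Also $\|F\|_{L_p[0,1]}=\varepsilon^{1/p}\|w\|_p\|\psi\|_p$ and $\|\psi\|_p\asymp1$. It therefore suffices to prove

$$\|G\|_{L_p(\mathbb Z_N\times\mathbb R)}\le C\,2^r\Lambda_p(r)^{-1}\|w\|_p.\tag{15}$$

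Put $Q=\exp(\log^2r)$. By (3) and (12), there is an absolute $C_1$ such that $o(j)\le C_1Q^2$ whenever $|w(j)|\ge1/Q$. We distinguish three cases.

*Case 1: $1-2/p<1/\log r$.* As $v$ runs over $\mathbb Z_N^*$, the point $vj_0/N$ is uniformly distributed, modulo one, over the reduced fractions with denominator $n$. Plancherel's theorem and Lemma 4 give

$$\|G\|_2^2=\frac{\|w\|_2^2}{\phi(n)}\sum_{a\in\mathbb Z_n^*}\int|2\sin\pi(a/n+u\xi)|^{2r}|\hat\psi(\xi)|^2\,d\xi\le C4^r\|w\|_2^2\,\frac{\mathcal L}{\sqrt r}.$$

In this case $p-2\le3/\log r$, so $\|w\|_2^2\le C\|w\|_p^p$ by (4) and (13). Since $\|G\|_\infty\le2^r$, we obtain

$$\|G\|_p\le C2^r(\mathcal L/\sqrt r)^{1/p}\|w\|_p.$$

This implies (15), because here $Y=\mathcal L$ and $r^{1/p}\asymp r^{1/p'}$.

*Case 2: $1-2/p\ge1/\log r$ and $n>rC_1^2Q^4$.* Write $w=w'+w''$, where $w'$ retains the values with $|w|\ge1/Q$. Then

$$\|w''\|_p\le\|w\|_2^{2/p}Q^{-(1-2/p)}\le Cr^{-1/2}.$$

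So $w''$ contributes at most $C2^rr^{-1/2}$ to $\|G\|_p$.

A difference of two points in the support of $w'$ has order at most $C_1^2Q^4$. For $1\le k\le r$, the order of $kj_0$ is at least $n/r$, which is larger. Hence the translates $w'(\cdot+kj_0)$, $0\le k\le r$, have disjoint supports. Now (14) gives (15).

*Case 3: $1-2/p\ge1/\log r$ and $n\le rC_1^2Q^4$.* Write $N=N_1N_2$, where $N_1$ has the same prime factors as $n$ and $N_2$ is coprime to $n$. By (12), $w=w_1\otimes w_2$ on $\mathbb Z_{N_1}\times\mathbb Z_{N_2}$, and $j_0$ lies in the first factor. The subgroup generated by $j_0$ contains every element of squarefree order in that factor, and so it contains the support of $w_1$. On this subgroup,

$$w_1(kj_0)=\frac1{\phi(n)}\sum_{a\in\mathbb Z_n^*}e(ak/n).$$

Thus $\|G\|_p=\|w_2\|_p\|G_1\|_p$, where $G_1$ is the function on $\mathbb Z_n\times\mathbb R$ given by

$$G_1(k,y)=\frac1{\phi(n)}\sum_{a\in\mathbb Z_n^*}\int\big(e(a/n+u\xi)-1\big)^r\,\hat\psi(\xi)\,e(ak/n+y\xi)\,d\xi.$$

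The Hausdorff–Young inequality and Lemma 4 give

$$\|G_1\|_p\le C2^r\frac n{\phi(n)}\Big(\frac{J(n,u)}n\Big)^{1/p'}\le C2^r\frac n{\phi(n)}\,r^{-1/(2p')}.$$

Computing $\|w_1\|_p$ as in (13), we find

$$\frac{\|G\|_p}{\|w\|_p}\le C2^rr^{-1/(2p')}\prod_{\ell\mid n}\gamma_\ell,\qquad\gamma_\ell=\frac\ell{\ell-1}\big(1+(\ell-1)^{1-p}\big)^{-1/p}.$$

Notice that $1\le\gamma_\ell\le\ell/(\ell-1)$. The integer $n$ has at most $C\log^2r$ prime factors, so those exceeding $\log^2r$ contribute a bounded factor. By (4),

$$\prod_{\ell\mid n}\gamma_\ell\le C\prod_{\ell\le\log^2r}\gamma_\ell\le C\mathcal LY^{-1/p}\le C\mathcal LY^{-1/2}.$$

The last step uses $Y^{1/2-1/p}\le y^{1/(2y)}\le C$, with $y=(1-2/p)^{-1}$. This proves (15). ∎

The next theorem turns this function into a density and covers $p<2$ as well. Together with Theorem 1 and Corollary 1, it proves (2).

**THEOREM 2.** *Let $r,d\ge1$ and $1\le p\le\infty$.*

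(i) *For every $\lambda>1$ there are a density $f\in C_c^\infty(\mathbb R^d)$ and a number $\delta>0$ such that*

$$\omega_r(f,\lambda\delta)_p\ge c\big(\lambda^r+\Lambda_p(r)\big)\,\omega_r(f,\delta)_p>0.$$

(ii) *For every $\kappa\ge1$ there are a density $f\in C_c^\infty(\mathbb R^d)$ and an even window $K\in C_c^\infty(\mathbb R^d)$, with $\zeta_0\le\kappa$, such that*

$$\|B_K^rf\|_p\ge c\big(\kappa+\Lambda_p(r)\big)\,\omega_r(f,\zeta_r^{1/r})_p>0.$$

*Proof.* The modulus of a compactly supported density is positive at every positive argument. In each part it suffices to obtain the two summands by separate examples.

Fix $0<\theta<1$. We first find a finite nonzero family $\mathbf F=(F_q)$ of smooth real functions, indexed by integers, such that $F_q(x+\frac12)=-F_q(x)$ and

$$\|\Delta_h^r\mathbf F\|_p\le C2^r\Lambda_p(r)^{-1}\|\mathbf F\|_p,\qquad|h|\le\theta/2.\tag{16}$$

Here $\|\mathbf F\|_p^p=\sum_q\|F_q\|_{L_p[0,1]}^p$, with the usual change for $p=\infty$. For $r<200$ the single function $\cos2\pi x$ will do. For $r\ge200$ and $p\ge2$, use Proposition 1.

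For $r\ge200$ and $p<2$, let $F$ be the function of Proposition 1 for the order $r'=\lfloor r/2\rfloor$. The numbers $\nu_q=|\hat F(q)|^2/\|F\|_{L_2[0,1]}^2$ form a probability distribution on the odd integers. By Parseval's identity and the case $p=2$ of the proposition, for $|h|\le\theta/2$,

$$\sum_q\nu_q|\sin\pi qh|^{rp}\le\sum_q\nu_q|\sin\pi qh|^{2r'}\le C\mathcal L/\sqrt r=C\Lambda_p(r)^{-p}.$$

Take $F_q(x)=\nu_q^{1/p}\cos2\pi qx$, for $q$ in a finite set of $\nu$-mass at least $1/2$. This family satisfies (16).

Next let $\Psi(x)=\prod_{i=1}^d\psi(x_i)$ and $A=\max_q\|F_q\|_\infty$, and put

$$f_R(x)=\sum_q\big(A+F_q(x_1)\big)\,\Psi(x/R-3q\mathbf e).$$

This function is nonnegative, smooth and compactly supported, and its summands have disjoint supports. Uniformly for $z$ in a bounded set, $\Delta_z^rf_R(x)$ differs from

$$\sum_q\Delta_{z_1}^rF_q(x_1)\,\Psi(x/R-3q\mathbf e)$$

by a function of size $O(1/R)$, supported on a set of measure $O(R^d)$. Averaging over the periods therefore gives

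$$R^{-d/p}\|\Delta_z^rf_R\|_p\to\|\Psi\|_p\|\Delta_{z_1}^r\mathbf F\|_p\qquad(R\to\infty),\tag{17}$$

uniformly on bounded sets of $z$.

Let $D=\frac12(\Delta^r_{\mathbf e/2}+\Delta^r_{-\mathbf e/2})$. Since $\Delta^r_{\pm1/2}F_q=(-2)^rF_q$, the same argument gives $R^{-d/p}\|Df_R\|_p\to2^r\|\Psi\|_p\|\mathbf F\|_p$. Taking $R$ large and normalizing, we obtain a density $f$ with

$$\omega_r(f,1/2)_p\ge\|Df\|_p\ge c\,\Lambda_p(r)\,\omega_r(f,\theta/2)_p.\tag{18}$$

With $\theta=1/\lambda$, this gives the summand $\Lambda_p(r)$ in (i). For the summand $\lambda^r$, take any density in $C_c^\infty$. Taylor's formula shows that $\omega_r(f,\delta)_p/\delta^r$ has a positive finite limit as $\delta\to0$.

For (ii), consider the measure with mass $1-a$ at the origin and mass $a/2$ at each of $\pm\mathbf e/2$, where $a>0$. Let $K$ be its convolution with a smooth even density supported in $|z|\le\varepsilon$. Then $\zeta_0\le|1-a|+a$. For fixed $f\in C_c^\infty$, as $\varepsilon\to0$,

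$$\zeta_r\to a2^{-r},\qquad\|B_K^rf\|_p\to a\|Df\|_p.$$

First take $a=1/2$ and $2^{-1/r}<\theta<1$. Then $K\ge0$, and $\zeta_r^{1/r}<\theta/2$ for small $\varepsilon$. So (18) gives the summand $\Lambda_p(r)$.

Second, take $a=(\kappa+1)/2$, so that $\zeta_0\le\kappa$, and $\zeta_r^{1/r}\le a$ for small $\varepsilon$. Build $f_R$ from the single function $\cos2\pi x$. By (17), $\omega_r(f_R,a)_p\le2\|Df_R\|_p$ for large $R$. This gives the summand $\kappa$. ∎

## 4. EXAMPLES AND DISCUSSION

Table I specializes (2) to nonnegative windows and fixed $p$.

**TABLE I.** The constant in the bias bound for $K\ge0$, as $r\to\infty$ with $p$ fixed

| Norm | Constant in (1) | Order of the best constant |
|---|---|---|
| $p=1$ | $2^r$ | $r^{1/2}/\log\log r$ |
| $1<p\le2$ | $2^r$ | $r^{1/(2p)}/(\log\log r)^{1/p}$ |
| $2<p<\infty$ | $2^r$ | $r^{1/(2p')}/\log\log r$ |

The power of $r$ is the same for conjugate exponents, but the power of $\log\log r$ is not. The latter jumps from $1/2$ to $1$ as $p$ passes 2. The factor $Y$ in $\Lambda_p(r)$ describes this transition, which begins when $p-2$ is of order $1/\log\log r$.

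The nonnegative window in Theorem 2 puts half of its mass just beyond the radius $\zeta_r^{1/r}$. The usual kernels cannot do this for large $r$, and for them Corollary 1 gives more.

**EXAMPLE 1.** Suppose that $K\ge0$ is nonincreasing along every ray from the origin. This covers the Gaussian, Epanechnikov and uniform kernels and their products, with any bandwidth matrix. Put $\delta=\zeta_r^{1/r}$. For $s\ge1$, Markov's inequality and a change of variable give

$$1-s^{-r}\le\int_{|z|\le s\delta}K(z)\,dz\le s^d(1-\beta_r).$$

With $s=r^{1/r}$ we get $\beta_r\le(1+d\log r)/r$. Since $\Lambda_p(r)\le\sqrt r$,

$$\|B_K^rf\|_p\le C\Big(1+\frac{d\log r}{\sqrt r}\Big)\,\omega_r(f,\zeta_r^{1/r})_p.$$

For these windows, in any fixed dimension, the factor $2^r$ in (1) can therefore be replaced by a constant independent of $r$ and $p$.

**EXAMPLE 2.** The least function $\omega^*\ge\omega_r(f,\cdot)_p$ for which $\omega^*(\delta)/\delta^r$ is nonincreasing is

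$$\omega^*(\delta)=\sup_{\lambda\ge1}\lambda^{-r}\omega_r(f,\lambda\delta)_p.$$

The classical dilation inequality gives $\omega^*(\delta)\le2^r\omega_r(f,\delta)_p$. By Theorems 1 and 2, the best constant in this comparison has exact order $\Lambda_p(r)$.

These results concern orders of growth. The absolute constants have not been optimized, and they give no numerical improvement on (1) for small $r$. The windows and densities in Theorem 2 depend on $r$. We leave open whether $\mathcal A_{r,p}(1)/\Lambda_p(r)$ has a limit as $r\to\infty$.
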